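\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsfonts}
\usepackage{amsthm}
\usepackage{geometry}
\usepackage{cite}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}

\title{\textbf{A short proof of universality for shallow and deep narrow
networks on topological spaces}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short, self-contained proofs of Ismailov's universality theorems for
neural networks with inputs from a topological space. The substantial case is
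that of deep narrow networks, whose published proof rests on a theorem of
Kidger and Lyons. We replace that theorem by one conjugation identity, which
treats polynomial and nonpolynomial activations together. The only
approximation theorem needed is that of Weierstrass. For $n$ features and $m$
outputs, the argument lowers the width from $n+m+2$ to $n+m+1$ and requires a
derivative of the activation at just one point. If the activation is twice
continuously differentiable and nonaffine on some interval, a small variation
gives width $n+m$.
\end{abstract}

\section{Introduction}

A class of neural networks is called \emph{universal} if it approximates every
continuous function uniformly on compact sets. There are two basic ways to
obtain such a class. One may keep a single hidden layer and let it grow, which
succeeds for a continuous activation exactly when it is not a polynomial
\cite{Leshno}. Or one may bound the size of the layers and let their number
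grow, in which case nonaffine polynomials are admissible too \cite{Grip,Kid}.
Ismailov \cite{Ism} carried both kinds of result over to arbitrary topological
input spaces. We first recall his model.

\medskip
\noindent
\textbf{Networks with topological inputs.}
Throughout, $X$ is a topological space, $\A(X)\subset C(X)$ is a family of
real functions called \emph{features}, and $\sigma:\R\to\R$ is the activation.
Functions of one real variable act on vectors coordinate by coordinate. We
write $\|g\|_K=\sup_{x\in K}\|g(x)\|$, with the Euclidean norm on the right.
Unless stated otherwise, limits, closures and density refer to uniform
convergence on compact sets.

\begin{definition}[Shallow TFNN]
The class $\N_1^{(m)}(\sigma)$ of shallow \emph{topological feedforward neural
networks} (TFNNs) with $m$ outputs consists of the finite sums
\[
x\mapsto\sum_{i=1}^r c_i\,\sigma\bigl(w_if_i(x)-\theta_i\bigr),
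\qquad c_i\in\R^m,\quad w_i,\theta_i\in\R,\quad f_i\in\A(X).
\]
\end{definition}

\medskip
\noindent
\textbf{Deep networks of bounded width.}
A \emph{Euclidean network} is a map
\[
\Phi=T_l\circ\sigma\circ T_{l-1}\circ\cdots\circ\sigma\circ T_0,
\qquad l\ge0,
\]
where the $T_i$ are affine maps between Euclidean spaces. It has \emph{width at
most $k$} if each occurrence of $\sigma$ acts on at most $k$ coordinates.

\begin{definition}[Deep narrow TFNN]
\label{def:narrow}
Let $F=(f_1,\dots,f_n)$, where $n\ge1$ and $f_i\in\A(X)$. The class
$\N^{(k,m)}(X,\sigma;F)$ consists of the maps $\Phi\circ F$, where
$\Phi:\R^n\to\R^m$ is a Euclidean network of width at most $k$ with $l\ge1$
and with linear output map $T_l$.
\end{definition}

\medskip
\noindent
\textbf{Aim of the paper.}
We reprove, at full strength, the two principal theorems of \cite{Ism}:
Theorem~2.1 there, on shallow networks, and Theorem~3.1, on deep narrow
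networks. The first follows directly from its hypotheses, and all we do is
reduce its proof to one paragraph. The second is our main subject. In
\cite{Ism} it is deduced from the Kidger--Lyons theorem
\cite[Theorem~3.2]{Kid}, which is its Euclidean case and holds all of its
difficulty. We therefore prove that case as well.

The idea is as follows. Suppose that a narrow network stores an input
$z\in\R^n$ and a number $y$, and is able to add any multiple of a function
$p(z)$ to $y$. Let it perform the three updates
\[
y\leftarrow y+p(z)/\delta,\qquad
y\leftarrow y+c\,\sigma(\delta y),\qquad
y\leftarrow y-p(z)/\delta .
\]
Together they add $c\,\sigma(p(z)+\delta y)$ to $y$, and this tends to
$c\,\sigma(p(z))$ as $\delta\to0$. Thus the network can also add multiples of
$\sigma\circ p$, without a separate neuron for storing $p(z)$. The functions
that can be added therefore form a closed linear space invariant under
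$\sigma$, and a classical argument of a few lines shows that this space is all
of $C(\R^n)$.

\medskip
\noindent
\textbf{Related literature.}
Gripenberg \cite{Grip} obtained universality at bounded width under a local
$C^2$ hypothesis, and Hanin and Sellke \cite{HS} obtained width $n+m$ for the
ReLU. The closest predecessor of our proof is that of Kidger and Lyons
\cite{Kid}, which has two cases. For nonpolynomial $\sigma$, they invoke the
shallow universal approximation theorem and evaluate the shallow network one
neuron at a time, at width $n+m+1$. For polynomial $\sigma$, they first treat
$\sigma(t)=t^2$. This takes a multiplication network, an infinite product for
$1/t$ realized at width two, and a nested factorization of polynomials into
quotients of monomials. They then simulate squaring by $\sigma$ and arrive at
width $n+m+2$. The proof below has no case distinction and uses neither the
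shallow theorem nor these constructions.

Hwang \cite{Hwang} gave another approach to narrow networks, through coupling
maps and approximation theorems for diffeomorphisms. Park and Wojtowytsch
\cite{PW} gave elementary proofs for analytic activations, including
polynomials. The scalar shallow theorem on topological spaces first appeared
in \cite{Ism0}.

Several of our ingredients are borrowed. The layout with $n$ input registers,
$m$ output registers and one computing neuron, and the approximation
\eqref{eq:iota} of the identity, are taken from \cite{Kid}.
Proposition~\ref{prop:operate} and its proof go back to de Leeuw and
Katznelson \cite{dLK}; see Gorban \cite{Gor} for the neural network setting and
\cite{Leshno} for the same smoothing device. Adding a quantity to an occupied
register, using it, and subtracting it again is a pattern familiar from the
register programs of Ben-Or and Cleve \cite{BC}. Feeding one neuron two values
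at different scales occurs in \cite[Lemma~4.4]{Kid}. Our contribution is the
rescaled conjugation \eqref{eq:key}, which makes
Proposition~\ref{prop:operate} applicable at a fixed width. We do not know of
an earlier use of it.

\section{Universality of shallow TFNNs}

\subsection{Assumptions on the features and the activation}

\begin{definition}[$D$-property]
The family $\A(X)$ has the \emph{$D$-property} if the functions $u\circ f$,
with $u\in C(\R)$ and $f\in\A(X)$, span a dense subspace of $C(X)$.
\end{definition}

\begin{definition}[Univariate UAP]
The activation $\sigma$ has the \emph{univariate universal approximation
property} if, on each compact interval, every continuous function is a uniform
limit of linear combinations of the functions $t\mapsto\sigma(wt-\theta)$,
$w,\theta\in\R$. Continuity of $\sigma$ is not required.
\end{definition}

\subsection{The arbitrary-width theorem}

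\begin{theorem}[{Ismailov \cite[Theorem~2.1]{Ism}}]
\label{thm:shallow}
Suppose that $\A(X)$ has the $D$-property and $\sigma$ has the univariate
universal approximation property. Given $g\in C(X;\R^m)$, a compact set
$K\subset X$ and $\varepsilon>0$, some $H\in\N_1^{(m)}(\sigma)$ satisfies
$\|g-H\|_K<\varepsilon$.
\end{theorem}

\begin{proof}
Let $W$ be the set of functions $X\to\R$ that are uniform limits on $K$ of
elements of $\N_1^{(1)}(\sigma)$. It is a linear space, closed under uniform
limits on $K$. If $u\in C(\R)$ and $f\in\A(X)$, approximating $u$ on a compact
interval containing $f(K)$ shows that $u\circ f\in W$. Hence $C(X)\subset W$ by
the $D$-property. Approximate each coordinate $g_j$ within $\varepsilon/m$ on
$K$ by some $H_j\in\N_1^{(1)}(\sigma)$, and take $H=\sum_jH_je_j$, where
$e_1,\dots,e_m$ is the standard basis of $\R^m$.
\end{proof}

\begin{remark}
This is the argument of \cite{Ism}, with a closure in place of the error
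estimates. Each hypothesis is used once, and no outside result is needed.
\end{remark}

\section{Universality at bounded width}

\subsection{Limits of narrow networks}

Let $\M_k$ denote the collection of all maps between Euclidean spaces that are
limits of Euclidean networks of width at most $k$. Here and below $\sigma$ is
continuous. We use two standard observations.

First, \emph{$\M_k$ contains the affine maps and is closed under limits and
composition}. Only composition needs comment. When two networks are composed,
the adjacent affine maps merge, so no wider layer appears. If $\Phi_i\to\Phi$
and $\Psi_i\to\Psi$, and $L$ is compact, then $\Psi(L)$ and all the sets
$\Psi_i(L)$ lie in one closed ball $Q$. Since $\Phi$ is uniformly continuous on
$Q$,
\[
\|\Phi_i\circ\Psi_i-\Phi\circ\Psi\|_L
\le\|\Phi_i-\Phi\|_Q+\|\Phi\circ\Psi_i-\Phi\circ\Psi\|_L\longrightarrow0 .
\]

Second, if $\sigma'(t_0)$ exists and is nonzero, then \emph{one neuron
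approximates the identity}. Indeed, by the definition of the derivative,
\begin{equation}
\iota_h(t):=\frac{\sigma(t_0+ht)-\sigma(t_0)}{h\,\sigma'(t_0)}
\longrightarrow t\qquad(h\to0),
\label{eq:iota}
\end{equation}
uniformly for bounded $t$.

\subsection{Subspaces invariant under an activation}

The next statement is classical \cite{dLK,Gor}. We include its proof.

\begin{proposition}[Invariant subspaces]
\label{prop:operate}
Let $\sigma\in C(\R)$ be nonaffine, and let $V\subset C(\R^n)$ be a closed
linear subspace containing the affine functions. If $\sigma\circ p\in V$ for
every $p\in V$, then $V=C(\R^n)$.
\end{proposition}

\begin{proof}
The mollifications of $\sigma$ converge to $\sigma$, and a limit of affine
functions is affine. So for some $\rho\in C_c^\infty(\R)$ the smooth function
\[
\tau(t)=\int\sigma(t-s)\rho(s)\,ds
\]
is nonaffine. Choose $a$ with $\tau''(a)\ne0$. For $p\in V$, the Riemann sums
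of $\int\sigma(p-s)\rho(s)\,ds$ belong to $V$. They converge to $\tau\circ p$,
because $\sigma(p(z)-s)\rho(s)$ is uniformly continuous in $(z,s)$ on compact
sets. Thus $V$ is invariant under $\tau$, and Taylor's formula gives
\[
p^2=\lim_{h\to0}\frac{\tau(a+hp)-2\tau(a)+\tau(a-hp)}{h^2\,\tau''(a)}\in V .
\]
As $4pq=(p+q)^2-(p-q)^2$, the space $V$ is closed under products. It therefore
contains all polynomials, which are dense in $C(\R^n)$ by the Weierstrass
theorem.
\end{proof}

\subsection{The deep narrow theorem}

\begin{definition}[Finite-dimensional composition]
\label{def:fd}
The family $\A(X)$ has the \emph{finite-dimensional composition property of
order $n$} if each compact $K\subset X$ and each $m\ge1$ admit a map
$F=(f_1,\dots,f_n)$, $f_i\in\A(X)$, for which
\begin{equation}
\{\,u\circ F|_K: u\in C(\R^n;\R^m)\,\}\ \text{ is dense in }\ C(K;\R^m).
\label{eq:fd}
\end{equation}
\end{definition}

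\begin{theorem}[Universality at width $n+m+1$]
\label{thm:narrow}
Let $\sigma$ be continuous and nonaffine, with a nonzero derivative at some
point $t_0$. Let $K\subset X$ be compact, let $m\ge1$, and let
$F=(f_1,\dots,f_n)$, $f_i\in\A(X)$, satisfy \eqref{eq:fd}. Then
$\N^{(n+m+1,m)}(X,\sigma;F)|_K$ is dense in $C(K;\R^m)$.
\end{theorem}

This contains \cite[Theorem~3.1]{Ism}. There $F$ is supplied by
Definition~\ref{def:fd}, the width is $n+m+2$, and $\sigma'$ is also required
to exist near $t_0$ and to be continuous at $t_0$.

\begin{proof}
Put $k=n+m+1$ and fix $j\in\{1,\dots,m\}$. For $p\in C(\R^n)$ define the shear
\[
S_p(z,y)=\bigl(z,\;y+p(z)e_j\bigr),\qquad (z,y)\in\R^n\times\R^m,
\]
and let
\begin{equation}
V_j=\{\,p\in C(\R^n): S_{cp}\in\M_k\text{ for all }c\in\R\,\}.
\label{eq:V}
\end{equation}
Since $S_{p+q}=S_p\circ S_q$ and $S_p$ depends continuously on $p$, the set
$V_j$ is a closed linear subspace. It contains the affine functions, whose
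shears are affine maps.

Let $p\in V_j$, $c\in\R$ and $\delta>0$. The map
\[
B(z,y)=\bigl(z,\;y+c\,\sigma(\delta y_j)e_j\bigr)
\]
belongs to $\M_k$: by \eqref{eq:iota} it is the limit of the networks
$\bigl(\iota_h(z),\,\iota_h(y)+c\,\sigma(\delta y_j)e_j\bigr)$, which have one
hidden layer of $n+m+1$ neurons. Hence $\M_k$ contains the map
\begin{equation}
\bigl(S_{-p/\delta}\circ B\circ S_{p/\delta}\bigr)(z,y)
=\bigl(z,\;y+c\,\sigma(p(z)+\delta y_j)\,e_j\bigr).
\label{eq:key}
\end{equation}
As $\delta\to0$ this map tends to $S_{c\,\sigma\circ p}$, since $\sigma$ is
uniformly continuous on bounded sets. Thus $\sigma\circ p\in V_j$, and
Proposition~\ref{prop:operate} gives $V_j=C(\R^n)$.

Now let $g\in C(K;\R^m)$ and $\varepsilon>0$. By \eqref{eq:fd}, choose
$u\in C(\R^n;\R^m)$ with $\|g-u\circ F\|_K<\varepsilon/2$. Composing one shear
for each $j$ shows that $(z,y)\mapsto(z,y+u(z))$ lies in $\M_k$. Composing
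further with the affine maps $z\mapsto(z,0)$ and $(z,y)\mapsto y$ gives
$u\in\M_k$. So some network $\Phi$ of width at most $k$ satisfies
$\|u-\Phi\|_{F(K)}<\varepsilon/2$, and then
$\|g-\Phi\circ F\|_K<\varepsilon$.

To obtain the form required in Definition~\ref{def:narrow}, replace $\Phi$ by
$\iota_h\circ\Phi$ with $h$ small, and let a constant neuron supply the term
$\sigma(t_0)$ in \eqref{eq:iota}. This appends a hidden layer of $m+1\le n+m$
neurons and makes the output map linear.
\end{proof}

\subsection{A smaller width for smooth activations}

The proofs of the two principal theorems are now complete. As a by-product, we
show that the computing neuron can be dropped when $\sigma$ has a quadratic
term, because the error in \eqref{eq:iota} then provides the nonlinearity.

\begin{theorem}[Universality at width $n+m$]
\label{thm:smooth}
In Theorem~\ref{thm:narrow}, suppose in addition that
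\begin{equation}
\sigma(t_0+s)=\sigma(t_0)+\alpha s+\beta s^2+o(s^2)\quad(s\to0),
\qquad \alpha\beta\ne0 .
\label{eq:taylor}
\end{equation}
Then $\N^{(n+m,m)}(X,\sigma;F)|_K$ is dense in $C(K;\R^m)$.
\end{theorem}

\begin{proof}
Define $V_j$ by \eqref{eq:V} with $k=n+m$. It is again a closed linear subspace
containing the affine functions. With $\kappa=\beta/\alpha$, the expansion
\eqref{eq:taylor} reads
\[
\iota_h(t)=t+\kappa ht^2\bigl(1+\eta(ht)\bigr),
\qquad \lim_{s\to0}\eta(s)=\eta(0)=0 .
\]
Let $B_h$ replace $y_j$ by $\iota_h(y_j)$ and fix all other coordinates of
$(z,y)$. Applying $\iota_{h'}$ to those other coordinates and letting $h'\to0$
shows that $B_h\in\M_{n+m}$.

Given $p\in V_j$, $c\ne0$ and $\delta>0$, take $h=c\delta^2/\kappa$ and write
$w=p(z)+\delta y_j$. The map $S_{-p/\delta}\circ B_h\circ S_{p/\delta}$ changes
only $y_j$, which it replaces by
\[
\iota_h(w/\delta)-p(z)/\delta
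=y_j+c\,w^2\bigl(1+\eta(c\delta w/\kappa)\bigr).
\]
As $\delta\to0$, this map tends to $S_{cp^2}$. Hence $p^2\in V_j$, and
Proposition~\ref{prop:operate}, applied to the function $t^2$, gives
$V_j=C(\R^n)$. The last two paragraphs of the preceding proof apply unchanged.
\end{proof}

\begin{remark}[Scope of Theorem~\ref{thm:smooth}]
Condition \eqref{eq:taylor} holds at some $t_0$ whenever $\sigma$ is $C^2$ and
nonaffine on an open interval. Indeed, $\sigma''$ has no zero on some
subinterval, and there $\sigma'$ vanishes at most once. This covers $\tanh$,
the logistic function and all nonaffine polynomials. In particular, networks of
width two with activation $t^2$ are dense in $C(K)$ for compact $K\subset\R$,
which answers a question left open in \cite[Remark~4.7]{Kid}.
\end{remark}

\begin{remark}[Sharpness]
The width $n+m$ cannot be lowered in general. Take $X=\R^n$, $F=\mathrm{id}$
and $\sigma=\tanh$. Then width $n+m-1$ is not universal when $m=1$, by Johnson
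\cite{John}, or when $n\in\{2,3,4,7,8\}$ and $m\le n$, by Chu and Weinkove
\cite{CW}.
\end{remark}

\subsection{Products of compact metric spaces}

Let $X=X_1\times\dots\times X_r$, where the $X_i$ are compact metric spaces
whose covering dimensions have finite sum $M$. Ostrand \cite{Ost} proved that
there are functions $s_q(x)=\sum_i\psi_{iq}(x_i)$, $q=1,\dots,2M+1$, with
$\psi_{iq}\in C(X_i)$, such that each element of $C(X)$ equals
$\sum_qh_q\circ s_q$ for suitable $h_q\in C(\R)$. With these features,
\cite[Theorem~3.3]{Ism} gives universality at width $2M+m+3$. Our bounds carry
over at once.

\begin{corollary}
Suppose that $s_1,\dots,s_{2M+1}\in\A(X)$, and put $F=(s_1,\dots,s_{2M+1})$.
For $\sigma$ as in Theorem~\ref{thm:narrow} and compact $K\subset X$, the class
$\N^{(2M+m+2,m)}(X,\sigma;F)|_K$ is dense in $C(K;\R^m)$. Under
\eqref{eq:taylor}, width $2M+m+1$ suffices.
\end{corollary}

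\begin{proof}
Extend each coordinate of $g\in C(K;\R^m)$ to $X$ by Tietze's theorem and apply
Ostrand's representation. This gives $g=u\circ F|_K$ with $u$ continuous, so
\eqref{eq:fd} holds with $n=2M+1$. Now use Theorems~\ref{thm:narrow}
and~\ref{thm:smooth}.
\end{proof}

\section{Discussion and Outlook}

Shallow networks are easy to analyze because they form a linear space. Networks
of a fixed width have no evident linear structure, and for this reason they are
often studied by constructing approximants layer by layer. Passing to shears
restores linearity, since composing shears adds the underlying functions.
Identity \eqref{eq:key} then supplies invariance under the activation, and the
rest is classical.

The proof is qualitative. It takes nested limits and uses large weights, and we
claim no useful bound on the depth or on the size of the parameters. It would
be interesting to know what saving the last one or two neurons must cost in
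these terms. We also leave open whether width $n+m$ suffices for every
activation allowed in Theorem~\ref{thm:narrow}, as it does for the ReLU
\cite{HS} and under \eqref{eq:taylor}.

\end{document}
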